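\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm,amsmath,mathtools}
\usepackage{dsfont}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\hat{\mathbf{1}}_{n}}
\newcommand{\zero}{\hat{\mathbf{0}}_{n}}

\begin{document}

\title[Sharp size conditions for probability interactions]{On sharp size conditions for symmetric partition lattices and marginal identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guella proved that a probability interaction of $n$ variables is permutation invariant exactly when its lower set of partitions is, assuming at least $n$ points in each coordinate space. His proof uses measures whose partition products are linearly independent. We find the sharp size condition for both statements. The equivalence holds with two points per coordinate, and for $n\geq4$ this condition is also necessary for it to hold for all lower sets. For linear independence, the least sufficient number of points per coordinate is $(1+o(1))\,n/(e\log n)$. For the size-limited lattice of fixed order $k\geq3$ it is $n^{1-1/(k-1)}$, up to a power of $\log n$. We also extend the Gaussian factorization theorem to infinitely divisible laws with exponential moments of all orders, and show that for the Streitberg interaction of $n\geq3$ variables no single order is enough. Lastly, we remove the growth assumption from the nonvanishing criterion for Bernstein functions.
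\end{abstract}

\keywords{Partition lattices; Probability interactions; Identifiability; Hall's theorem; Infinitely divisible distributions}
\subjclass[2020]{62H20; 06A07; 05D40; 60E07; 60E10}

\maketitle
\tableofcontents

\section{Introduction}

A probability measure $P$ on $\mathds{X}_{n}=X_{1}\times\ldots\times X_{n}$ has one product of marginals $P_{\pi}$ for each partition $\pi$ of the coordinates. The interactions of Lancaster \cite{Lancaster} and Streitberg \cite{Streitberg} are signed sums of these products, designed to vanish when $P$ factorizes. They are the basis of kernel tests for higher-order dependence \cite{Sejdinovic,Liu}. Similar M\"obius sums define the $L$-cumulants of \cite{Zwiernik} and the entanglement signals of \cite{Gadde}.

Guella \cite{Guella} attaches an interaction $T[P]$ to every lower set $T$ of the partition lattice $\Pi_{n}$ and describes the symmetric lower sets through integer partitions. He then shows that these are precisely the lower sets with a permutation invariant interaction, under the hypothesis that $|X_{i}|\geq n$ for all $i$ \cite[Theorem 3.12]{Guella}. The hypothesis comes from \cite[Lemma 3.5]{Guella}, where $n$ points per coordinate are used to build a \emph{marginally identifiable} measure, that is, one for which all the $P_{\pi}$ are linearly independent. We know of no earlier improvement of either statement. We determine the size that each of them requires, and the two answers are very different.

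For permutation invariance, two points per coordinate suffice. In fact, almost every single measure on $\{0,1\}^{n}$ separates all lower sets and detects the symmetry group of each one. For $n\geq4$, the equivalence fails for some lower set as soon as one coordinate space is a single point. These proofs are short, and rely on the moment coordinates used in algebraic statistics \cite{Zwiernik}.

Most of the work concerns marginal identifiability. Let $q(\Pi_{n})$ be the least $q$ for which $\{1,\ldots,q\}^{n}$ carries a marginally identifiable measure. In place of the bound $q(\Pi_{n})\leq n$ of \cite{Guella}, we prove that
\[
q(\Pi_{n})=\frac{n}{e\log n}\left(1+\Theta\left(\frac{\log\log n}{\log n}\right)\right),\qquad n\to\infty.
\]
Thus, asymptotically, the only obstruction is that $q^{n}$ must be at least the number of partitions. When linear independence is required only on a symmetric partition lattice of fixed order $k\geq3$, we show that $n^{1-1/(k-1)}$ points suffice, up to a power of $\log n$. This exponent is optimal for the size-limited lattice. The proofs keep the triangularity argument of \cite{Guella}, but encode the blocks differently, using random lists and Hall's theorem. That combination is a standard device in combinatorics and data structures, see for instance \cite{AlonFeige}.

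Finally, we sharpen the two theorems of \cite{Guella} on characteristic functions. For Gaussian laws, a zero interaction forces a factorization \cite[Theorem 7.4]{Guella}. A theorem of Fraiman, Moreno and Ransford \cite{FMR} extends this at once to infinitely divisible laws with exponential moments of all orders. Our contribution is to show that this is sharp: for $n\geq3$, the statement fails for the Streitberg interaction if the exponential moment is assumed finite only up to a prescribed order. We also prove the radial criterion \cite[Theorem 7.3]{Guella} for every Bernstein function vanishing at the origin.

Section \ref{prelim} collects the lattice identities and the moment coordinates. Section \ref{invariance} deals with permutation invariance, Section \ref{identifiability} with marginal identifiability, and Section \ref{characteristic} with characteristic functions.

\section{Lower sets and moment coordinates}\label{prelim}

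Throughout, $n\geq2$, $[n]:=\{1,\ldots,n\}$ and logarithms are natural. The set $\Pi_{n}$ of partitions of $[n]$ is ordered by refinement, with minimum $\zero$ and maximum $\one$. We write $|\pi|$ for the number of blocks of $\pi$. Measures are discrete, except in Section \ref{characteristic}, where they are Borel. For a probability measure $P$ on $\mathds{X}_{n}$, let $P_{B}$ be its marginal on the coordinates in $B$, and let $P_{\pi}:=\bigtimes_{B\in\pi}P_{B}$. Then $(P_{\sigma})_{\pi}=P_{\sigma\wedge\pi}$. We say that $P$ is decomposable if $P=P_{\pi}$ for some $\pi\neq\one$.

As in \cite{Guella}, a \emph{lower set} is a set $T\subseteq\Pi_{n}$ containing $\zero$ and $\one$ such that $T^{\circ}:=T\setminus\{\one\}$ is closed under refinement. Let $\mu_{T}(\pi)$ be the value at $(\pi,\one)$ of the M\"obius function of the poset $T$, and put $\mu_{T}(\pi):=0$ for $\pi\notin T$. The interaction of $T$ is
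\[
T[P]:=\sum_{\pi\in\Pi_{n}}\mu_{T}(\pi)P_{\pi}.
\]
For $T=\Pi_{n}$ this is the Streitberg interaction $\Sigma[P]$. A lower set is a \emph{symmetric partition lattice} if $\tau T=T$ for every permutation $\tau$ of $[n]$. Its \emph{order} is one plus the largest size of a block occurring in $T^{\circ}$. For $2\leq k\leq n$, the size-limited lattice $J_{k}^{n}$ consists of $\one$ and the partitions with all blocks of size at most $k-1$.

For every $\sigma\in\Pi_{n}$ we have
\begin{equation}\label{zeta}
\sum_{\pi\geq\sigma}\mu_{T}(\pi)=
\begin{cases}
0,&\text{if }\sigma\in T^{\circ},\\
1,&\text{otherwise}.
\end{cases}
\end{equation}
The first case is the recursion for the M\"obius function \cite[Chapter 3]{Stanley}. In the second, $\one$ is the only element of $T$ above $\sigma$. In particular, $\mu_{T}$ determines $T$. The next lemma is implicit in \cite[Lemma 3.4 and Corollary 3.6]{Guella}.

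\begin{lemma}\label{meet}
For a lower set $T$ and $\sigma\in\Pi_{n}$, we have $T[P_{\sigma}]=\sum_{\rho\leq\sigma}c(\rho)P_{\rho}$, where $c(\rho):=\sum_{\pi:\,\pi\wedge\sigma=\rho}\mu_{T}(\pi)$. If $\sigma\in T^{\circ}$, then $c=0$. Otherwise $c(\sigma)=1$.
\end{lemma}

\begin{proof}
The expansion follows from $(P_{\sigma})_{\pi}=P_{\sigma\wedge\pi}$. For $\rho\leq\sigma$,
\[
\sum_{\rho\leq\rho'\leq\sigma}c(\rho')=\sum_{\pi\geq\rho}\mu_{T}(\pi).
\]
If $\sigma\in T^{\circ}$, all these sums vanish by Equation \ref{zeta}, so $c=0$ by descending induction. If $\sigma\notin T^{\circ}$, take $\rho=\sigma$.
\end{proof}

Now let $A$ be a finite nonempty set with $0\notin A$. For a signed measure $P$ of total mass one on $(A\cup\{0\})^{n}$, define
\[
m_{B}(a):=P_{B}(\{a\}),\qquad \emptyset\neq B\subseteq[n],\quad a\in A^{B}.
\]
Writing $a_{B}$ for the restriction of a word $a$ to $B$, we have
\begin{equation}\label{monomial}
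P_{\pi}(\{a\})=\prod_{B\in\pi}m_{B}(a_{B}),\qquad a\in A^{n}.
\end{equation}
The expression ``almost every'' refers to Lebesgue measure on the simplex of probability measures.

\begin{lemma}\label{generic}
A nonzero polynomial in the variables $m_{B}(a)$ is nonzero at almost every probability measure on $(A\cup\{0\})^{n}$.
\end{lemma}

\begin{proof}
The constant function and the indicators of the points of $A$ form a basis of the functions on $A\cup\{0\}$. Their $n$-fold tensor products are the constant function and the indicators of the sets $\{x:x_{B}=a\}$, so these form a basis of the functions on $(A\cup\{0\})^{n}$. Hence the $m_{B}(a)$ are affine coordinates on the space of signed measures of mass one. The simplex has nonempty interior in this space, and the zero set of a nonzero polynomial is null.
\end{proof}

\section{Permutation invariance}\label{invariance}

For a permutation $\tau$ and a signed measure $\eta$ on $\mathds{X}_{n}$, let $\eta^{\tau}$ be the image of $\eta$ under $x\mapsto(x_{\tau(1)},\ldots,x_{\tau(n)})$. The interaction of $T$ is \emph{permutation invariant on $\mathds{X}_{n}$} if $T[P^{\tau}]=(T[P])^{\tau}$ for every $\tau$ and every probability measure $P$ on $\mathds{X}_{n}$. Since $(P^{\tau})_{\pi}=(P_{\tau\pi})^{\tau}$ and $\mu_{\tau T}(\tau\pi)=\mu_{T}(\pi)$, we have
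\begin{equation}\label{permute}
T[P^{\tau}]=\big((\tau T)[P]\big)^{\tau}.
\end{equation}

For $n\geq5$ there are more than $2^{n}$ partitions, so no measure on $\{0,1\}^{n}$ is marginally identifiable. However, only finitely many linear relations among the $P_{\pi}$ need to be excluded.

\begin{theorem}\label{binary}
Almost every probability measure $P$ on $\{0,1\}^{n}$ has the following properties, simultaneously for all lower sets $T,T'$, permutations $\tau$ and partitions $\sigma$:
\begin{enumerate}
\item[$(i)$] $T[P]=T'[P]$ if and only if $T=T'$.
\item[$(ii)$] $T[P^{\tau}]=(T[P])^{\tau}$ if and only if $\tau T=T$.
\item[$(iii)$] $T[P_{\sigma}]=0$ if and only if $\sigma\in T^{\circ}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $A=\{1\}$, so that there is one variable $m_{B}$ for each nonempty $B$. By Equation \ref{monomial}, the mass of $\sum_{\pi}c(\pi)P_{\pi}$ at $(1,\ldots,1)$ is
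\[
\sum_{\pi\in\Pi_{n}}c(\pi)\prod_{B\in\pi}m_{B}.
\]
Distinct partitions give distinct monomials. Thus, by Lemma \ref{generic}, for each fixed $c\neq0$ we have $\sum_{\pi}c(\pi)P_{\pi}\neq0$ for almost every $P$.

Apply this to the functions $\mu_{T}-\mu_{T'}$ with $T\neq T'$, and to the functions $c$ of Lemma \ref{meet} with $\sigma\notin T^{\circ}$. They are nonzero and finite in number. Together with the case $\sigma\in T^{\circ}$ of Lemma \ref{meet}, this proves $(i)$ and $(iii)$. Property $(ii)$ follows from $(i)$ and Equation \ref{permute}.
\end{proof}

Property $(iii)$ shows that \cite[Corollary 3.6]{Guella} holds with two points per coordinate. We now obtain the optimal form of \cite[Theorem 3.12]{Guella}.

\begin{theorem}\label{optimal}
Let $X_{1},\ldots,X_{n}$ be nonempty sets.
\begin{enumerate}
\item[$(i)$] If $|X_{i}|\geq2$ for all $i$, then a lower set is symmetric if and only if its interaction is permutation invariant on $\mathds{X}_{n}$.
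\item[$(ii)$] If $n\geq4$ and $|X_{j}|=1$ for some $j$, then there is a nonsymmetric lower set whose interaction is permutation invariant on $\mathds{X}_{n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Symmetry implies invariance by Equation \ref{permute}. For the converse in $(i)$, choose two points in each $X_{i}$ and apply Theorem \ref{binary}$(ii)$ to their product.

For $(ii)$, let $T^{\circ}$ consist of the partitions with a singleton block and the refinements of $(\{1,2\},\{3,\ldots,n\})$. This set is closed under refinement. It omits $(\{1,3\},\{2,4,\ldots,n\})$, so $T$ is not symmetric. Every measure $P^{\tau}$, including $P$ itself, has a constant coordinate $i$. It therefore factorizes along $(\{i\},[n]\setminus\{i\})\in T^{\circ}$. Lemma \ref{meet} gives $T[P^{\tau}]=0=(T[P])^{\tau}$.
\end{proof}

\section{The threshold for marginal identifiability}\label{identifiability}

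For a lower set $T$, call $P$ \emph{$T$-identifiable} if the family $(P_{\pi})_{\pi\in T}$ is linearly independent. Let $q(T)$ be the least $q$ for which $[q]^{n}$ carries such a measure. Then $\mathds{X}_{n}$ carries one if $|X_{i}|\geq q(T)$ for all $i$, and carries none if $|X_{i}|<q(T)$ for all $i$. Comparing dimensions gives
\begin{equation}\label{dimension}
q(T)^{n}\geq|T|.
\end{equation}
Upper bounds will come from the following combinatorial object.

\begin{definition}\label{code}
A code for a family $\mathcal{F}\subseteq\Pi_{n}$ over a finite alphabet $A$ consists of a set $C_{B}\subseteq A^{B}$ for each nonempty $B\subseteq[n]$, and a word $a^{\sigma}\in A^{n}$ for each $\sigma\in\mathcal{F}$, such that:
\begin{enumerate}
\item[$(i)$] If $B$ is a block of $\sigma$, then $a^{\sigma}_{B}\in C_{B}$.
\item[$(ii)$] If $a^{\sigma}_{B}\in C_{B}$, then $B$ is contained in a block of $\sigma$.
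\end{enumerate}
\end{definition}

\begin{lemma}\label{triangular}
If a lower set $T$ has a code over $A$, where $0\notin A$, then almost every probability measure on $(A\cup\{0\})^{n}$ is $T$-identifiable. In particular, $q(T)\leq|A|+1$.
\end{lemma}

\begin{proof}
By Equation \ref{monomial}, the determinant of the matrix $(P_{\pi}(\{a^{\sigma}\}))_{\sigma,\pi\in T}$ is a polynomial in the $m_{B}(a)$. Evaluate it at the point where $m_{B}(a)=1$ for $a\in C_{B}$ and $m_{B}(a)=0$ otherwise. This point need not come from a probability measure. There, the $(\sigma,\pi)$ entry equals $1$ if $\pi=\sigma$, and vanishes unless $\pi\leq\sigma$. The determinant is then $1$, so the polynomial is nonzero and Lemma \ref{generic} applies.
\end{proof}

The construction of \cite{Guella} corresponds to giving each block its own label and writing that label at all of its coordinates. To save symbols, we let each coordinate use only a short list of labels, and write the position of the label in this list. A block then needs a label common to the lists of all its elements.

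From now on, $L:=\log n$ and $n$ exceeds a sufficiently large absolute constant. Let $R$ and $D$ be integers with
\begin{equation}\label{parameters}
2\leq R\leq L^{2},\qquad L^{9}\leq D\leq n.
\end{equation}
For $2\leq b\leq R$, put
\[
h:=\frac{D}{L^{8}},\qquad K_{b}:=\big\lfloor Dh^{1/(b-1)}\big\rfloor,\qquad N_{b}:=\big\lfloor(1-1/L)K_{b}\big\rfloor.
\]
Note that $1\leq h\leq n$ and $D\leq K_{b}\leq n^{2}$. Suppose that sets $U_{i,b},V_{i,b}\subseteq[K_{b}]$ are given for $i\in[n]$ and $2\leq b\leq R$. We call a label $\ell\in[K_{b}]$ \emph{admissible} for a $b$-element set $B\subseteq[n]$ if
\[
\ell\in V_{\min B,b}\quad\text{and}\quad\ell\in U_{i,b}\ \text{ for every }i\in B\setminus\{\min B\}.
\]

\begin{lemma}\label{lists}
The sets $U_{i,b}$ and $V_{i,b}$ can be chosen so that, for all $i$ and $b$:
\begin{enumerate}
\item[$(i)$] $|U_{i,b}|\leq(1+1/L)D$ and $|V_{i,b}|\leq2D/L^{3}$.
\item[$(ii)$] Any collection of at most $N_{b}$ pairwise disjoint $b$-element subsets of $[n]$ can be given distinct admissible labels.
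\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_{b}:=D/K_{b}$, so that $h^{-1/(b-1)}\leq p_{b}\leq1$. Put each $\ell\in[K_{b}]$ in $U_{i,b}$ with probability $p_{b}$ and in $V_{i,b}$ with probability $p_{b}/L^{3}$, making all choices independently. The expected sizes are $D$ and $D/L^{3}$. Chernoff's bound states that a binomial variable of mean $M$ exceeds $(1+\delta)M$ with probability at most $e^{-\delta^{2}M/3}$, for $0<\delta\leq1$. Hence $(i)$ fails with probability at most
\[
2nR\,e^{-D/(3L^{3})}\leq2nL^{2}e^{-L^{6}/3}.
\]

A given label is admissible for a given $b$-element set with probability $\theta_{b}:=p_{b}^{b}/L^{3}$, and
\[
\theta_{b}K_{b}=\frac{Dp_{b}^{b-1}}{L^{3}}\geq\frac{D}{hL^{3}}=L^{5}.
\]
Suppose that $(ii)$ fails for $b$. By Hall's theorem, for some $1\leq j\leq N_{b}$ there are $j$ disjoint $b$-element sets with fewer than $j$ admissible labels between them. So there is a set $J\subseteq[K_{b}]$ with $|J|=j$ such that no label outside $J$ is admissible for any of these sets.

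Fix the $j$ sets and $J$. As the sets are disjoint, the $j(K_{b}-j)$ events that a label outside $J$ is admissible for one of them depend on disjoint collections of choices. They are therefore independent. Since $K_{b}-j\geq K_{b}/L$, the probability that none occurs is
\[
(1-\theta_{b})^{j(K_{b}-j)}\leq e^{-j\theta_{b}K_{b}/L}\leq e^{-jL^{4}}.
\]
The sets and $J$ can be chosen in at most $n^{bj}K_{b}^{j}\leq e^{j(L^{3}+2L)}$ ways. Summing over $b$ and $j$, we see that $(ii)$ fails with probability at most
\[
L^{2}\sum_{j\geq1}e^{-j(L^{4}-L^{3}-2L)}.
\]
Both failure probabilities tend to zero, uniformly in $R$ and $D$.
\end{proof}

A partition can have many blocks, of many different sizes, so we use several copies of the alphabet. The block size served by a copy will depend on the partition. It is recorded once per block, at the least element. This is why the lists $V_{i,b}$ were made shorter.

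\begin{lemma}\label{construction}
Let $s\geq0$ be an integer and let $w:=\min_{2\leq b\leq R}bh^{1/(b-1)}$. The family of partitions with at most $s$ blocks of size greater than $R$ has a code over an alphabet $A$ with
\[
|A|\leq1+s+\left(1+\frac{3}{L}\right)\left(\frac{n}{(1-2/L)w}+RD\right).
\]
\end{lemma}

\begin{proof}
Put $W:=(1-2/L)Dw$ and $G:=\lfloor n/W\rfloor+R$. Since $D\geq2L$,
\[
N_{b}\geq(1-1/L)Dh^{1/(b-1)}-2\geq(1-2/L)Dh^{1/(b-1)},
\]
and so $bN_{b}\geq W$ for $2\leq b\leq R$.

The alphabet is the disjoint union of four kinds of symbols:
\begin{itemize}
\item one symbol $*$;
\item the integers $1,\ldots,s$;
\item the pairs of integers $(g,u)$ with $g\in[G]$ and $1\leq u\leq(1+1/L)D$;
\item the triples of integers $(g,b,v)$ with $g\in[G]$, $2\leq b\leq R$ and $1\leq v\leq2D/L^{3}$.
\end{itemize}
Because $R\leq L^{2}$, we have $|A|\leq1+s+(1+3/L)GD$, which gives the stated bound.

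We next define the sets $C_{B}$. Fix lists as in Lemma \ref{lists}, and let $u_{i,b}(\ell)$ and $v_{i,b}(\ell)$ be the positions of $\ell$ in the increasing enumerations of $U_{i,b}$ and $V_{i,b}$. If $|B|=1$, let $C_{B}:=\{*\}$. If $|B|>R$, let $C_{B}$ consist of the constant words with value in $\{1,\ldots,s\}$. If $2\leq|B|=b\leq R$, let $C_{B}$ consist of the words $c(B,g,\ell)$, for $g\in[G]$ and $\ell$ admissible for $B$, where
\[
c(B,g,\ell)_{i}:=
\begin{cases}
(g,b,v_{i,b}(\ell)),&\text{if }i=\min B,\\
(g,u_{i,b}(\ell)),&\text{if }i\in B\setminus\{\min B\}.
\end{cases}
\]

Now let $\sigma$ belong to the family, and let $k_{b}$ be its number of blocks of size $b$. For each $2\leq b\leq R$, divide these blocks into $\lceil k_{b}/N_{b}\rceil$ groups of at most $N_{b}$ blocks. The total number of groups is at most
\[
\sum_{b=2}^{R}\frac{bk_{b}}{W}+R-1\leq\frac{n}{W}+R-1\leq G,
\]
so the groups can be given distinct numbers in $[G]$. By Lemma \ref{lists}, the blocks within each group can be given distinct admissible labels. Define $a^{\sigma}$ to be $c(B,g,\ell)$ on the block $B$ with label $\ell$ in group $g$, and $*$ on singleton blocks. On the blocks of size greater than $R$, let it be constant, with distinct values in $\{1,\ldots,s\}$ for distinct blocks. Property $(i)$ of Definition \ref{code} holds by construction.

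To verify property $(ii)$, suppose that $a^{\sigma}_{B}\in C_{B}$. There is nothing to prove if $|B|=1$. If $|B|>R$, then all elements of $B$ carry the same integer, which occurs on only one block of $\sigma$. In the remaining case, $a^{\sigma}_{B}=c(B,g,\ell)$ for some $g$ and $\ell$. Put $b:=|B|$. Each $i\in B$ carries a pair or a triple beginning with $g$, so it lies in a block $B_{i}$ of $\sigma$ belonging to group $g$. The triple at $\min B$ shows that the blocks of this group have size $b$. Let $\ell_{i}$ be the label of $B_{i}$.

If $i=\min B$, the symbol at $i$ is a triple, so $i=\min B_{i}$ and $v_{i,b}(\ell_{i})=v_{i,b}(\ell)$. Otherwise it is a pair, so $i\neq\min B_{i}$ and $u_{i,b}(\ell_{i})=u_{i,b}(\ell)$. In both cases $\ell_{i}=\ell$. Labels within a group are distinct, so all the $B_{i}$ are the same block, and this block contains $B$.
\end{proof}

We can now prove the main theorem. The constant $e$ in the upper bound comes from the minimization that defines $w$, in which the worst block size is about $\log n$.

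\begin{theorem}\label{threshold}
For all sufficiently large $n$,
\[
\frac{n}{e\log n}\left(1+\frac{\log\log n}{\log n}\right)\leq q(\Pi_{n})\leq\frac{n}{e\log n}\left(1+\frac{13\log\log n}{\log n}\right).
\]
\end{theorem}

\begin{proof}
For the upper bound, take $R=\lfloor L^{2}\rfloor$, $D=\lfloor n/L^{4}\rfloor$ and $s=\lfloor n/R\rfloor$. These satisfy Equation \ref{parameters}, and every partition has at most $s$ blocks of size greater than $R$. The inequality $e^{x}\geq ex$ gives
\[
bh^{1/(b-1)}\geq(b-1)\exp\left(\frac{\log h}{b-1}\right)\geq e\log h.
\]
Hence $w\geq e\log h=e(L-12\log L+o(1))$. Since $s$ and $RD$ are $O(n/L^{2})$, Lemmas \ref{triangular} and \ref{construction} yield
\[
q(\Pi_{n})\leq\frac{n}{eL}\left(1+\frac{12\log L}{L}+O\left(\frac{1}{L}\right)\right),
\]
which implies the upper bound.

For the lower bound, put $t:=\lfloor n/L\rfloor$. A map $[n]\to[t]$ is determined by its partition into nonempty fibers and by its values on these fibers, of which there are at most $t$. Thus $t^{n}\leq t^{t}|\Pi_{n}|$. Also $t\log t\leq(n/L)(L-\log L)$. By Equation \ref{dimension},
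\[
q(\Pi_{n})\geq t\exp\left(-\frac{t\log t}{n}\right)\geq\frac{n}{eL}\left(1-\frac{L}{n}\right)\exp\left(\frac{\log L}{L}\right).
\]
To finish, use $e^{x}\geq1+x+x^{2}/2$ for $x\geq0$ and $L/n=o((\log L/L)^{2})$.
\end{proof}

With other parameters, the same code shows how the threshold depends on the order of the lattice.

\begin{theorem}\label{fixedorder}
Fix $k\geq3$. There are constants $c_{k},C_{k}>0$ such that, for all sufficiently large $n$, every symmetric partition lattice $T\subseteq\Pi_{n}$ of order $k$ satisfies
\[
q(T)\leq q(J_{k}^{n})\leq C_{k}\,n^{1-1/(k-1)}(\log n)^{8/(k-1)}.
\]
Moreover, $q(J_{k}^{n})\geq c_{k}\,n^{1-1/(k-1)}$.
\end{theorem}

\begin{proof}
The first inequality holds because $T\subseteq J_{k}^{n}$. Take $R=k-1$, $s=1$ and $D=\lceil n^{1-1/R}L^{8/R}\rceil$. For large $n$ these satisfy Equation \ref{parameters}, and the family in Lemma \ref{construction} contains $J_{k}^{n}$. We have
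\[
w\geq h^{1/(R-1)}\geq n^{1/R}L^{-8/R},
\]
so $n/w\leq D$. Lemmas \ref{triangular} and \ref{construction} give $q(J_{k}^{n})=O_{k}(D)$.

For the lower bound, let $t:=\lfloor n/R\rfloor$. Count the partitions that split $[Rt]$ into $t$ blocks of size $R$ and leave the remaining elements as singletons. By Stirling's formula,
\[
\log|J_{k}^{n}|\geq\log\frac{(Rt)!}{(R!)^{t}\,t!}=\left(1-\frac{1}{R}\right)n\log n-O_{k}(n).
\]
Now apply Equation \ref{dimension}.
\end{proof}

Both theorems are asymptotic. We do not determine $q(\Pi_{n})$ for a given $n$, and we do not know whether the logarithmic factor in Theorem \ref{fixedorder} can be removed.

\section{Infinitely divisible laws and radial characteristic functions}\label{characteristic}

We use the following result, which is deduced in \cite[Theorem 3.3]{FMR} from Borel's theorem on entire functions: distinct probability measures on $\mathbb{R}^{n}$ whose characteristic functions extend to zero-free entire functions on $\mathbb{C}^{n}$ are linearly independent. It can replace the identifiability of Gaussian mixtures in the proof of \cite[Theorem 7.4]{Guella}.

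\begin{theorem}\label{entire}
Let $P$ be infinitely divisible on $\mathbb{R}^{n}$, with $\int e^{r\|x\|}dP(x)<\infty$ for every $r>0$. For every lower set $T$, we have $T[P]=0$ if and only if $P=P_{\pi}$ for some $\pi\in T^{\circ}$.
\end{theorem}

\begin{proof}
Sufficiency is Lemma \ref{meet}. Under the moment assumption, the L\'evy--Khintchine exponent of $P$ extends to an entire function $\phi$ \cite[Theorem 25.17]{Sato}. The characteristic function of $P_{\pi}$ then extends to $\exp(\sum_{B\in\pi}\phi(z_{B},0))$, which is entire and zero-free. Collect equal measures in the sum defining $T[P]$. If $P\neq P_{\pi}$ for all $\pi\in T^{\circ}$, then $P$ has coefficient $1$, and linear independence gives $T[P]\neq0$.
\end{proof}

The next theorem shows that exponential moments of all orders are needed. We subtract from a compound Poisson law its own interaction, and arrange that the result is still compound Poisson. The weighted algebra in the proof is of the type used in \cite{CNW}.

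\begin{theorem}\label{counterexample}
For every $n\geq3$ and $r>0$, there is an infinitely divisible law $P$ on $\mathbb{R}^{n}$ such that $\int e^{r\|x\|}dP(x)<\infty$ and $\Sigma[P]=0$, but $P$ is not decomposable.
\end{theorem}

\begin{proof}
Let $\omega_{0}(k):=2^{-|k|}/(1+k^{2})$ for $k\in\mathbb{Z}$, and $\omega(x):=\prod_{i}\omega_{0}(x_{i})$ for $x\in\mathbb{Z}^{n}$. Since $|j|+|k-j|\geq|k|$ and $\max(|j|,|k-j|)\geq|k|/2$, we have $\omega_{0}*\omega_{0}\leq C\omega_{0}$ for some constant $C$. Hence the signed measures $f$ on $\mathbb{Z}^{n}$ with $\sup_{x}|f(x)|/\omega(x)<\infty$ form a commutative Banach algebra $\mathcal{A}$ under convolution, after rescaling this norm. Its unit is $\delta_{0}$. Exponentials, logarithms and $O$-terms below are taken in $\mathcal{A}$.

For $F\subseteq[n]$, let $f^{[F]}$ be the image of $f$ under $x\mapsto(x_{F},0)$. This defines a bounded algebra homomorphism of $\mathcal{A}$. Put $f_{\langle\pi\rangle}:=\sum_{F\in\pi}f^{[F]}$. If $f$ has total mass zero and is nonnegative off the origin, then $\exp(f)$ is a compound Poisson law. Its L\'evy measure is the restriction of $f$ to $\mathbb{Z}^{n}\setminus\{0\}$, and $(\exp f)_{\pi}=\exp(f_{\langle\pi\rangle})$.

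We first record two identities. For $f$ of total mass zero and nonempty $F$, define
\[
f^{(F)}:=\sum_{x}f(x)\,\bigtimes_{i\in F}(\delta_{x_{i}}-\delta_{0})\times\bigtimes_{i\notin F}\delta_{0}=\sum_{E\subseteq F}(-1)^{|F\setminus E|}f^{[E]}.
\]
Let $\pi_{F}$ be the partition with block $F$ and all other blocks singletons. By inclusion-exclusion, $f_{\langle\pi\rangle}$ is the sum of the $f^{(F)}$ over the nonempty $F$ with $\pi_{F}\leq\pi$. Write $\mu:=\mu_{\Pi_{n}}$. For $f$ and $f'$ of total mass zero, Equation \ref{zeta} gives
\begin{equation}\label{firstsecond}
\sum_{\pi}\mu(\pi)f_{\langle\pi\rangle}=f^{([n])},\qquad
\sum_{\pi}\mu(\pi)f_{\langle\pi\rangle}*f'_{\langle\pi\rangle}=\sum_{\pi_{F}\vee\pi_{F'}=\one}f^{(F)}*(f')^{(F')}.
\end{equation}

Let $\lambda$ be the probability measure proportional to $\omega_{0}$ on the positive integers. Let $\lambda'$ be its reflection and $\eta:=(\lambda+\lambda')/2$. Let $Z$ be the set of points of $\mathbb{Z}^{n}$ with at least one zero coordinate. With powers denoting product measures, define
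\[
\alpha:=\lambda\times\eta^{n-2}\times\delta_{0}-\delta_{0},\qquad
\beta:=\lambda'\times\delta_{0}^{n-2}\times\eta-\delta_{0},\qquad
\gamma:=\sum_{x\in Z}\omega(x)(\delta_{x}-\delta_{0}).
\]
For small $\varepsilon>0$, put
\[
\psi:=\varepsilon^{2}(\alpha+\beta)+\varepsilon^{3}\gamma,\qquad Q:=\exp(\psi),\qquad S:=\Sigma[Q]=\sum_{\pi}\mu(\pi)\exp(\psi_{\langle\pi\rangle}).
\]
Expand the exponentials in $S$. The constant term vanishes because $\sum_{\pi}\mu(\pi)=0$. The linear term is $\psi^{([n])}$, which vanishes because $\psi$ is supported in $Z$. For the quadratic term, note that $\alpha^{(F)}=0$ unless $F\subseteq[n-1]$, and $\beta^{(F)}=0$ unless $F\subseteq\{1,n\}$. In Equation \ref{firstsecond}, the pairs $(\alpha,\alpha)$ and $(\beta,\beta)$ therefore contribute nothing. The pair $(\alpha,\beta)$ contributes only through $F=[n-1]$ and $F'=\{1,n\}$. Consequently,
\[
S=\varepsilon^{4}\chi+O(\varepsilon^{5}),\qquad \chi:=\big[(\lambda-\delta_{0})*(\lambda'-\delta_{0})\big]\times(\eta-\delta_{0})^{n-1}.
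\]
For $k,j\geq1$ we have $\lambda(k+j)\leq\lambda(k)/2$, so
\[
-\big[(\lambda-\delta_{0})*(\lambda'-\delta_{0})\big](k)=\lambda(k)-\sum_{j\geq1}\lambda(k+j)\lambda(j)\geq\frac{\lambda(k)}{2}.
\]
The left side is an even function of $k$. Hence $-\chi\geq c\,\omega$ outside $Z$, for some $c>0$.

Now define
\[
\Psi:=\psi+\log\big(\delta_{0}-\exp(-\psi)*S\big)=\psi-\varepsilon^{4}\chi+O(\varepsilon^{5}).
\]
It has total mass zero, as $\psi$ and $S$ do. There is a constant $C'$, independent of $\varepsilon$, such that
\[
\Psi\geq(\varepsilon^{3}-C'\varepsilon^{4})\,\omega\ \text{ on }Z\setminus\{0\},\qquad \Psi\geq(c\,\varepsilon^{4}-C'\varepsilon^{5})\,\omega\ \text{ outside }Z.
\]
Fix $\varepsilon$ so small that both bounds are positive. Then $P:=\exp(\Psi)=Q-S$ is a compound Poisson law.

Every proper marginal of $S$ is zero. Indeed, for $\emptyset\neq F\subsetneq[n]$ and $\sigma=(F,[n]\setminus F)$, we have $S_{F}=(\Sigma[Q_{\sigma}])_{F}=0$ by Lemma \ref{meet}. So $P_{\pi}=Q_{\pi}$ for all $\pi\neq\one$, and
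\[
\Sigma[P]=\Sigma[Q]+P-Q=0.
\]
For $\pi\neq\one$, the L\'evy measure of $P_{\pi}$ is supported in $Z$, while that of $P$ is not. By uniqueness of the L\'evy measure, $P$ is not decomposable.

Finally, $P\in\mathcal{A}$ and $\log2>1/2$, so $\int e^{\|x\|/2}dP(x)<\infty$. The image of $P$ under $x\mapsto x/(2r)$ has all the required properties.
\end{proof}

We turn to radial functions. For a characteristic function $f$ on $\mathbb{R}^{n}$, the Fourier transform of the corresponding interaction is
\[
T[f](x):=\sum_{\pi}\mu_{T}(\pi)\prod_{B\in\pi}f(x_{B},0).
\]
Let $g$ be a Bernstein function with $g(0)=0$ and linear coefficient $a$. The criterion in \cite[Theorem 7.3]{Guella} assumes that $g(t)-at$ is either identically zero or tends to infinity. This excludes, for example, $g(t)=1-e^{-t}$. The assumption is not needed.

\begin{theorem}\label{radial}
Let $g$ be a Bernstein function with $g(0)=0$, and let $T\subseteq\Pi_{n}$ be a lower set. Then $T[e^{-g(\|\cdot\|^{2})}]$ is identically zero if and only if $g$ is linear.
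\end{theorem}

\begin{proof}
There is an infinitely divisible random variable $Y\geq0$ with $\mathbb{E}e^{-tY}=e^{-g(t)}$ \cite[Theorem 5.2]{SSV}. Let $\Delta$ be the law of $(Y,\ldots,Y)$. Then $T[e^{-g(\|\cdot\|^{2})}](x)$ is the Laplace transform of $T[\Delta]$ at $(x_{1}^{2},\ldots,x_{n}^{2})$. It is therefore identically zero if and only if $T[\Delta]=0$.

If $g$ is linear, then $\Delta$ is a point mass and $T[\Delta]=0$ by Lemma \ref{meet}. Otherwise $Y$ is not constant. A nonconstant infinitely divisible variable is unbounded \cite[Section 24]{Sato}, so $p(s):=\mathbb{P}(Y>s)$ is positive and tends to zero as $s\to\infty$. Since $\one$ is the only partition with one block,
\[
T[\Delta]\big((s,\infty)^{n}\big)=\sum_{\pi}\mu_{T}(\pi)p(s)^{|\pi|}=p(s)+O(p(s)^{2}),
\]
which is positive for large $s$.
\end{proof}

\end{document}
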